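# Online Prediction of Non-Invertible Quaternion ARMA Models Is Equivalent to Density Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Online algorithms for invertible ARMA models achieve polylogarithmic regret without knowing the noise distribution. We determine what happens without invertibility. Take any non-invertible real, complex or quaternion ARMA model whose noise has a positive Hölder density on a cube. We prove that competing with the best causal predictor under squared loss is equivalent to estimating that density in $L^2$. Every density estimator yields a forecaster, and every forecaster yields a density estimator. At every noise density, each conversion costs at most a constant factor and a polylogarithmic term. In particular, the minimax regret for quaternion noise of smoothness $s$ is $\Theta(T^{2/(s+2)})$, whether or not the coefficients are known, against $O(\log T)$ for invertible models.

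## 1 Introduction

A main attraction of online learning for autoregressive moving average (ARMA) models is that the noise need not be Gaussian. Anava et al. [2] and Liu et al. [3] obtained guarantees of this kind by fitting a long autoregression, and Pu and Li [1] carried the method over to quaternion signals. These analyses require an invertible moving average part. Later work treats long memory and marginal stability, again with linear predictors [4, 5].

For Gaussian noise, invertibility is essentially a choice of parametrization. For other noise it is a real restriction, and the example printed in [1] does not satisfy it (Section 5). The best predictor of a non-invertible model is in general nonlinear [6, 7, 8]. Breidt and Hsu [9] compute it as a low-dimensional integral when the coefficients and the noise law are known. The coefficients can be estimated from higher moments [10], and universal forecasters approach the optimal loss without a rate [11]. We know of no published characterization of the regret needed to learn this predictor.

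This paper gives such a characterization. Let $R_T$ be the regret against the best causal predictor. Let $D_T$ be the cumulative squared $L^2$ risk of an estimator that sees independent samples of the noise.

- Every estimator gives a forecaster with $R_T\le CD_T+C\log T$. The forecaster does not know the coefficients, and the moving average roots are unrestricted (Theorem 1).
- For each non-invertible model, every forecaster gives an estimator with $D_T\le CR_T+C(\log T)^C$. This holds even if the forecaster knows the coefficients (Theorem 2).

Both inequalities hold at all admissible noise densities simultaneously. They therefore transfer minimax rates, adaptivity and lower bounds between the two problems, for any class of such densities.

The first direction follows the principle that compression gives prediction [12, 13]. It scores a filter by the code length of its residuals, in the spirit of minimum entropy deconvolution [14].

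The second direction is the main contribution. The past reveals an old noise value up to an error that shrinks geometrically with its age. As in Tweedie's formula [15], the best forecast then responds to a smoothed gradient of the density, and each lag probes a different scale. We show that the lags together control the whole $L^2$ norm. This step uses the division algebra structure, and Theorem 2 is false for general matrix coefficients.

## 2 Preliminaries

### 2.1 Notations

Let $\mathbf D$ be $\mathbf R$, $\mathbf C$ or $\mathbf H$, identified with $\mathbf R^d$ for $d=1,2,4$. Coefficients act by left multiplication and are also viewed as real $d\times d$ matrices. Transposes and covariances are those of real vector spaces. Differential entropy is denoted by $h$.

Put $I=[-\frac12,\frac12]^d$. We write $\|\cdot\|$ for the $L^2(I)$ norm of a function and for the operator norm of a matrix. The operator $P_n$ averages a function over the dyadic subcubes of $I$ of side $2^{-n}$.

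Fix $L>1$ and $0<\gamma\le\frac12$. Let $\mathcal F$ be the set of zero-mean densities on $I$ such that
$$L^{-1}\le f(x)\le L,\qquad |f(x)-f(x')|\le L|x-x'|^\gamma\qquad(x,x'\in I),$$
extended by zero outside $I$. Smoother densities are included by enlarging $L$. Positive constants $c,C$ may change from line to line. They never depend on the horizon, the window length or the densities.

### 2.2 Hidden Modes of a Moving Average

Given $\beta_1,\dots,\beta_q\in\mathbf D$ with $q\ge1$, define the companion map on $\mathbf D^q$ by
$$\Phi(s_1,\dots,s_q)=\Big(-\sum_i\beta_is_i,\ s_1,\dots,s_{q-1}\Big).$$
Let $\lambda_1,\dots,\lambda_{dq}$ be its eigenvalues as a real matrix. The matrix polynomial $b(\zeta)=\mathrm{Id}+\sum_i\beta_i\zeta^i$ has determinant $\prod_i(1-\lambda_i\zeta)$. Put $M=\prod_i\max(1,|\lambda_i|)$. We call the model *invertible* if $M=1$, so unit roots are allowed, and *non-invertible* if $M>1$.

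Suppose $M>1$. Let $V\ne\{0\}$ be the real spectral subspace of $\Phi$ for the eigenvalues outside the unit circle, and let $A=(\Phi|_V)^{-1}$. For $j\in\mathbf Z$ and $z\in V$, let $\Lambda_jz\in\mathbf D$ be the first entry of $A^jz$. The form of $\Phi$ gives
$$A^jz=(\Lambda_jz,\dots,\Lambda_{j+q-1}z),\qquad \Lambda_j+\sum_i\beta_i\Lambda_{j+i}=0,\qquad \Lambda_{j+i}=\Lambda_jA^i.\tag{1}$$
Put $G=-\Lambda_{-1}$ and $r_j=\|\Lambda_j\|$. By (1), $r_j>0$, and for some $\rho<1$ and all $j\ge0$,
$$c\le \frac{r_{j+1}}{r_j}\le C,\qquad r_j\le C\rho^j,\qquad \sum_{i=0}^{q-1}|GA^{-i}z|^2=|A^{-q}z|^2\ge c|z|^2.\tag{2}$$

Right multiplication by a unit scalar is an isometry commuting with $\Phi$. It therefore preserves $V$ and commutes with $\Lambda_j$. These isometries act transitively on the unit sphere of $\mathbf D$, so
$$|\Lambda_j^T\xi|=r_j|\xi|\qquad(\xi\in\mathbf R^d).\tag{3}$$

For $f\in\mathcal F$, $\ell\ge q$ and an interior point $e=(e_0,\dots,e_{\ell-1})$ of $I^\ell$, define a probability measure on $V$ and a predictor by
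$$\pi_f^e(dz)\propto\prod_{j=0}^{\ell-1}f(e_j+\Lambda_jz)\,dz,\qquad m_f(e)=\sum_i\beta_ie_{i-1}+G\int z\,\pi^e_f(dz).\tag{4}$$
By (1), the first $q$ factors confine this measure to $|z|\le2\sqrt q$.

## 3 Online Learning without Invertibility

Consider the stationary process
$$x_t=\sum_{i=1}^p\alpha_ix_{t-i}+y_t,\qquad y_t=\epsilon_t+\sum_{i=1}^q\beta_i\epsilon_{t-i}\qquad(t\in\mathbf Z),$$
with coefficients bounded by $c_0$, observations bounded by $X$, and noise density $f$. A forecaster outputs $\tilde x_t$ from $x_1,\dots,x_{t-1}$. Its benchmark is $x_t^\star=\mathrm E[x_t\mid x_s,\ s<t]$, and its regret is
$$R_T=\sum_{t=1}^T\mathcal E_t,\qquad \mathcal E_t=\mathrm E|x_t-\tilde x_t|^2-\mathrm E|x_t-x_t^\star|^2=\mathrm E|\tilde x_t-x_t^\star|^2.$$
A density estimator computes $\hat f_n\in L^2(I)$ from $n$ independent samples of $f$. Its cumulative risk is
$$D_T=\sum_{n=0}^{T-1}\mathrm E\|\hat f_n-f\|^2.$$
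Both procedures may depend on the horizon $T\ge2$. The large integers $K_1,\dots,K_5$ below are fixed in the proofs.

### 3.1 From a Density Estimator to a Forecaster

We predict zero in the first $p$ rounds, at cost at most $pX^2$, and relabel these observations as $x_{1-p},\dots,x_0$.

Divide $I$ into cells of side $\delta=T^{-K_1}$. Draw $U_1,\dots,U_T$ independently and uniformly from $[0,\delta)^d$. For $e_t\in I$, let $[e_t]$ be the lower corner of its cell plus $U_t$. Let $\tilde f_t(\cdot\mid e_{1:t-1})$ be the $L^2$ projection of $\hat f_{t-1}([e_1],\dots,[e_{t-1}])$ onto the convex set of cellwise constant densities with values in $[L^{-1},L]$. Then
$$Q(e_{1-q},\dots,e_T)=\prod_{t=1}^T\tilde f_t(e_t\mid e_{1:t-1})$$
is a density on $I^{T+q}$, constant on products of cells. We set it to zero elsewhere.

For coefficients $\theta=(\alpha',\beta')$ and $s\in I^q$, define residuals $e^{\theta,s}$ by
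$$(e_0,\dots,e_{1-q})=s,\qquad e_t=x_t-\sum_i\alpha_i'x_{t-i}-\sum_i\beta_i'e_{t-i}.$$
Let $\Theta$ and $\mathcal N$ be $T^{-K_2}$-nets, of size at most $T^C$, for the coefficient set and for $I^q$. Let $Q_0$ be the uniform density on $[-X,X]^{dT}$, and put
$$Q_\theta(x_{1:T})=\int_{I^q}Q(e^{\theta,s})\,ds,\qquad \bar Q=\frac{Q_0+\sum_{\theta\in\Theta}Q_\theta}{1+|\Theta|}.$$
These are probability densities, because $x_{1:T}\mapsto e_{1:T}$ is unit triangular.

**Algorithm 1.** For $t=1,\dots,T$:

1. Compute the conditional mean $\bar x_t$ of $x_t$ given $x_{1:t-1}$ under $\bar Q$.
2. For each $(\theta,s)\in\Theta\times\mathcal N$, compute $\sum_i\alpha'_ix_{t-i}+\sum_i\beta_i'e^{\theta,s}_{t-i}$.
3. Project all these forecasts onto the ball of radius $X$.
4. Output their average, with weights proportional to $\exp(-\text{past squared loss}/(8X^2))$.

*Remark 1.* The densities integrated in step 1 are constant on the cells of an arrangement of $T^{O(1)}$ hyperplanes in dimension $d(q+1)$. Thus the algorithm needs $T^{O(1)}$ arithmetic operations and evaluations of cell averages of the estimator. The exponent depends on $p,q,\gamma$.

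### 3.2 From a Forecaster to a Density Estimator

Fix a non-invertible model and a forecaster. Averaging over its randomness and projecting, we may assume that the forecaster is deterministic and bounded by $X$. For a given $t$, let $x'_s=0$ for $s\le-K_3t$ and $x'_s=\sum_i\alpha_ix'_{s-i}+y_s$ afterwards. Then
$$Y_t=\tilde x_t(x'_1,\dots,x'_{t-1})-\sum_i\alpha_ix'_{t-i}$$
is a function of $(\epsilon_{t-1},\dots,\epsilon_{t-Kt})$, where $K=K_3+q+1$. This function does not depend on $f$.

**Algorithm 2.** Given samples $Z_1,\dots,Z_n$, output the uniform density if $n$ is below a fixed constant. Otherwise:

1. Set $t=\lfloor n/K\rfloor$, $\ell=\lceil K_4\log t\rceil$ and $n_0=\lceil K_5\log\ell\rceil$.
2. Define $\hat Y(e)=Y_t(e_0,\dots,e_{\ell-1},Z_1,\dots,Z_{Kt-\ell})$ on $I^\ell$.
3. Let $\hat p$ be the histogram of the sample on the dyadic cubes of side $2^{-n_0}$.
4. Output a density $g\in\mathcal F$ that minimizes, to within $1/t$,
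$$\Psi(g)=\int|\hat Y-m_g|^2\,g^{\otimes\ell}+\ell^22^{dn_0}\|P_{n_0}g-\hat p\|^2.$$

The choice can be made measurably, since $\Psi$ is continuous on $\mathcal F$, which is compact in the uniform norm.

## 4 Regret Bound Analysis

We use two assumptions.

1. The coefficients satisfy $|\alpha_i|,|\beta_i|\le c_0$. The autoregressive part is stable, and the stationary solution $x_t=\sum_{j\ge0}\psi_j\epsilon_{t-j}$ has $\sum_j|\psi_j|\le X$.
2. The noises are independent with a common density $f\in\mathcal F$.

In particular, $x$ and $y$ generate the same past. Constants in Section 4.1 depend only on $p,q,c_0,X,L,\gamma$. From Section 4.2 on, they may also depend on the coefficients.

### 4.1 Regret Bound of Algorithm 1

Let $B$ be the matrix that maps $\epsilon_{1-q:T}$ to $y_{1:T}$. Write $B=[B_0\ B_1]$, where $B_1$ is square and unit lower triangular.

**Lemma 1.** We have $\sigma_{\min}(B)\ge T^{-C}$ and $M^T\le\det(BB^T)^{1/2}\le T^CM^T$. If $M=1$, then also $\|B_1^{-1}\|\le T^C$.

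*Proof.* For $u\in\mathbf R^{dT}$ put $\hat u(\zeta)=\sum_tu_t\zeta^t$. Then $|B^Tu|^2$ is the mean of $|b^*\hat u|^2$ on the unit circle. Outside a set of normalized measure $1/(2T)$, all factors $|1-\lambda_i\zeta|$ exceed $c/T$, so $\sigma_{\min}(b)\ge cT^{-dq}$. Since $|\hat u|^2\le T|u|^2$, the exceptional set carries at most half of the mean of $|\hat u|^2$. This proves the first claim.

The matrix $BB^T$ is the covariance of $y_{1:T}$ under standard Gaussian noise. Its determinant is the product of the $T$ prediction error determinants. By the Szegő formula [17] and Jensen's formula, each is at least $\exp\int\log|\det b|^2=M^2$.

For the upper bound, let $W=-B_1^{-1}B_0$. It sends an initial state $s$ to the first entries of $\Phi s,\dots,\Phi^Ts$. Therefore
$$\det(BB^T)=\det(\mathrm{Id}+W^*W)\le\det\sum_{t=0}^T(\Phi^t)^*\Phi^t.$$
Take a Schur basis $(v_i)$ for $\Phi$, with eigenvalues in increasing modulus. Triangularity gives $|\Phi^tv_i|\le T^C\max(1,|\lambda_i|)^T$ for $t\le T$, and Hadamard's inequality gives the bound. The last claim follows from the same estimate, because the blocks of $B_1^{-1}$ are blocks of powers of $\Phi$. ∎

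The next lemma is the classical entropy gain of a filter; compare [6].

**Lemma 2.** $h(x_t\mid x_s,\ s<t)\ge h(f)+\log M$.

*Proof.* The left side equals the entropy rate $\lim_T h(y_{1:T})/T$. Split $\epsilon_{1-q:T}$ along $\ker B$ and its orthogonal complement. The first component has dimension $dq$ and bounded covariance, so its entropy is at most $C$. By subadditivity,
$$h(y_{1:T})\ge(T+q)h(f)-C+\tfrac12\log\det(BB^T).$$
Apply Lemma 1. ∎

**Lemma 3.** $\sum_{t=1}^T\mathrm E|\bar x_t-x_t^\star|^2\le CD_T+C\log T$.

*Proof.* Choose $K_1\ge2/\gamma$, and write $\epsilon=\epsilon_{1-q:T}$. The variables $[\epsilon_t]$ are independent with the cell-averaged density $f_\delta$, and $\|f-f_\delta\|_\infty\le CT^{-2}$. Their joint law is thus within $C/T$ of $f^{\otimes T}$ in total variation. The projection defining $\tilde f_t$ is bounded, is nonexpansive and fixes $f_\delta$. Hence
$$\mathrm E\|\tilde f_t-f\|^2\le2\mathrm E\|\hat f_{t-1}-f\|^2+C/T.$$
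Since $\mathrm{KL}(f\Vert\tilde f_t)\le L\|f-\tilde f_t\|^2$, we get
$$\mathrm E[-\log Q(\epsilon)]\le Th(f)+2LD_T+C.\tag{5}$$

Put $\tau=\delta T^{-2}$. With probability at least $1-C/T$, every $\epsilon_t$ with $1-q\le t\le T$ is farther than $2\tau$ from the boundary of its cell. Suppose this happens.

Let $\theta\in\Theta$ be nearest to the true coefficients, let $B'$ be its matrix, and put $y'_t=x_t-\sum_i\alpha_i'x_{t-i}$. Then $|y'-B'\epsilon|\le CT^{1-K_2}$. For large $K_2$, Lemma 1 gives a solution of $B'e=y'$ within $\tau$ of $\epsilon$. Thus $Q=Q(\epsilon)$ on a ball of radius $\tau$ in the $dq$-dimensional solution space.

The parametrization $s\mapsto e^{\theta,s}$ of this space has Jacobian $\det(B'B'^T)^{1/2}$. For large $K_2$, Weyl's inequality for singular values and Lemma 1 bound it by $2T^CM^T$. Consequently
$$\bar Q(x_{1:T})\ge T^{-C}M^{-T}Q(\epsilon).$$
On the exceptional event, $-\log\bar Q\le CT$ because of $Q_0$, and $|\log Q(\epsilon)|\le CT$. With (5), this yields
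$$\mathrm E[-\log\bar Q(x_{1:T})]\le T(h(f)+\log M)+2LD_T+C\log T.$$

By Lemma 2, the expected divergences of the true conditional laws of $x_t$ from those of $\bar Q$ sum to at most $2LD_T+C\log T$. All these laws are supported in a fixed ball. Pinsker's inequality gives the claim. ∎

**Theorem 1.** Under Assumptions 1 and 2, Algorithm 1 run with any density estimator satisfies
$$R_T\le CD_T+C\log T.$$
If the model is invertible, it also satisfies $R_T\le C\log T$.

*Proof.* Squared loss is $1/(8X^2)$-exp-concave on the ball of radius $X$. On every sequence, exponential weighting therefore loses at most $8X^2\log(1+|\Theta||\mathcal N|)\le C\log T$ against each expert [18, Proposition 3.1]. Lemma 3 gives the first claim.

The second is a standard covering argument. If $M=1$, take the pair $(\theta,s)$ nearest to the true coefficients and initial noise. For large $K_2$, Lemma 1 gives $\|B_1'^{-1}\|\le2T^C$, and hence $|e^{\theta,s}-\epsilon|\le1/T$. This expert has loss at most $\sum_t|\epsilon_t|^2+C$, while $\mathrm E|x_t-x_t^\star|^2\ge\mathrm E|\epsilon_t|^2$. ∎

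*Remark 2.* Taking $\hat f_n\equiv f$ shows that $\mathrm E[x_t\mid x_{1:t-1}]$ has regret $O(\log T)$. Our bounds on $R_T$ therefore hold equally against this finite-past benchmark.

### 4.2 Recovering the Density from the Best Predictor

From now on the model is fixed and non-invertible. We first identify $m_f$ as the best predictor, up to an exponentially small error.

**Lemma 4.** With $e_j=\epsilon_{t-1-j}$, we have $\mathrm E\big|m_f(e)-\mathrm E[y_t\mid y_s,\ s<t]\big|^2\le Ce^{-c\ell}$.

*Proof.* Let $\mathcal G_\ell$ be generated by the linear functionals of $(e_j)_{j<\ell}$ that vanish on all $(\Lambda_jz)_{j<\ell}$, $z\in V$. Given $\mathcal G_\ell$, the conditional law of the noise window is that of $(e_j+\Lambda_jz)_j$ with $z\sim\pi_f^e$. Since $\sum_i\beta_i\Lambda_{i-1}=G$, we have $m_f(e)=\mathrm E[y_t\mid\mathcal G_\ell]$.

The fields $\mathcal G_\ell$ increase to the past of $y$, up to null sets. Indeed, by (1) each $y_s$ with $s<t$ is measurable for some $\mathcal G_\ell$. Conversely, suppose a square-summable sequence $v$ satisfies $v_j+\sum_i\beta_iv_{j+i}=0$ for $j\ge0$. The states $s_j=(v_j,\dots,v_{j+q-1})$ satisfy $s_j=\Phi s_{j+1}$ and tend to zero. This forces $s_j\in V$, so $v_j=\Lambda_js_0$. Taking orthogonal complements, every generator of $\mathcal G_\ell$ lies in the closed linear span of the coordinates of the past of $y$.

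Except with probability $C\rho^\ell$, every $e_j$ with $j\ge\ell$ is farther than $2\sqrt q\,r_j$ from $\partial I$. In that case
$$\prod_{\ell\le j<\ell'}\frac{f(e_j+\Lambda_jz)}{f(e_j)}=1+O(\rho^{\gamma\ell}),$$
uniformly in $\ell'$ and $|z|\le2\sqrt q$. The predictors for windows $\ell$ and $\ell'$ then differ by $O(\rho^{\gamma\ell})$, and they are always bounded. Let $\ell'\to\infty$ and use martingale convergence. ∎

Write $\mathrm E_g$ for expectation over $e\sim g^{\otimes\ell}$. For $3q\le J<\ell$, define $\nu_{g,J}$ like $\pi_g^e$, but omit the factor $j=J$. This random measure does not depend on $e_J$. The next lemma shows that the forecast is sensitive to old noise values in every direction.

**Lemma 5.** There are events $E_0,\dots,E_{q-1}$, determined by $e_0,\dots,e_{3q-1}$, with the following property. For all $g\in\mathcal F$ and $3q\le j\le\ell-q$, the matrices $S_i=\mathrm E_g[1_{E_i}\operatorname{Cov}(\nu_{g,j+i})]$ satisfy
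$$\sum_{i=0}^{q-1}|GS_i\Lambda_{j+i}^T\xi|^2\ge c\,r_j^2|\xi|^2\qquad(\xi\in\mathbf R^d).$$

*Proof.* Let $l_1(z),\dots,l_{2dq}(z)$ be the real coordinates of $(\Lambda_kz)_{0\le k<2q}$. By (1), each half of this list spans the dual of $V$. Every $l_n$ therefore occurs in some linear relation, and a generic relation $\sum_na_nl_n=0$ has all $a_n\ne0$. Put $\sigma_n=\operatorname{sign}a_n$. For $w\in(0,1)^{2dq}$, let
$$\Pi(w)=\{z\in V:\sigma_nl_n(z)\le w_n\text{ for all }n\}.$$
This polytope has $0$ in its interior. It is bounded uniformly in $w$, because $\sum_n|a_n|\sigma_nl_n=0$. Let $\bar S\succ0$ be the covariance of the uniform law on $\Pi(w)$, averaged over uniform $w$.

For a small $\delta>0$, let $E_i$ be the event that the coordinates of $(e_i,\dots,e_{i+2q-1})$ equal $\sigma_n(\frac12-\delta w_n)$ for some $w\in(0,1)^{2dq}$. On $E_i$, these $2q$ factors restrict $z$ exactly to $\delta A^{-i}\Pi(w)$, so the covariance is $O(\delta^2)$.

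Given $E_i$, the density of $w$ is $1+O(\delta^\gamma)$. With conditional probability $1-O(\delta)$, every other $e_k$ is farther than $C\delta\rho^k$ from $\partial I$. Then no other factor vanishes on the polytope, and $\nu_{g,j+i}$ has density $1+O(\delta^\gamma)$ with respect to the uniform law there. Hence
$$S_i=\mathrm P_g(E_i)\,\delta^2\big(A^{-i}\bar S(A^{-i})^T+O(\delta^\gamma)\big),$$
uniformly in $g,j,\ell$. Since $\Lambda_{j+i}^T=(A^i)^T\Lambda_j^T$,
$$GS_i\Lambda_{j+i}^T\xi=\mathrm P_g(E_i)\,\delta^2\big(GA^{-i}\bar S+O(\delta^\gamma)\big)\Lambda_j^T\xi.$$
Fix $\delta$ small. The claim follows from (2), (3) and $\mathrm P_g(E_i)\ge L^{-2q}\delta^{2dq}$. ∎

Now take $f,g\in\mathcal F$, and put
$$u=f-g,\qquad \Delta^2=\mathrm E_g|m_f-m_g|^2.$$
Let $I_J$ be the set of points of $I$ farther than $2\sqrt q\,r_J$ from $\partial I$. For $x\in I_J$, write $u_x(z)=u(x+\Lambda_Jz)$, and similarly $f_x$ and $g_x$. Define
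$$(\mathcal K_{i,J}u)(x)=\mathrm E_g\big[1_{E_i}\,G\operatorname{Cov}_{\nu_{g,J}}(z,u_x)\big].$$

**Lemma 6.** For $0\le i<q$ and every $J_0$ above a fixed constant,
$$\sum_{J=J_0}^{\ell-1}\|\mathcal K_{i,J}u\|_{L^2(I_J)}^2\le C\Delta^2+C\ell\rho^{2\gamma J_0}\|u\|^2.$$

*Proof.* Fix $J$ and drop it from the notation for $\nu$. The measures $\nu_f,\nu_g$ describe the conditional laws of $f^{\otimes(\ell-1)}$ and $g^{\otimes(\ell-1)}$ given the same linear statistic. The chain rule and Pinsker's inequality give
$$\mathrm E_g\|\nu_f-\nu_g\|_{\rm TV}^2\le C\ell\,\mathrm{KL}(g\Vert f)\le C\ell\|u\|^2.\tag{6}$$

For $e_J=x\in I_J$, restoring the omitted factor gives
$$\int z\,\pi_f^e(dz)=\int z\,\nu_f(dz)+\frac{\operatorname{Cov}_{\nu_f}(z,f_x)}{\nu_f(f_x)},$$
and likewise for $g$. We have $f_x=f(x)+O(r_J^\gamma)$ and $g_x=g(x)+O(r_J^\gamma)$. Thus replacing $\nu_f$ by $\nu_g$ in the fraction costs $O(r_J^\gamma\|\nu_f-\nu_g\|_{\rm TV})$. The same estimates give
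$$\frac{\operatorname{Cov}_{\nu_g}(z,f_x)}{\nu_g(f_x)}-\frac{\operatorname{Cov}_{\nu_g}(z,g_x)}{\nu_g(g_x)}=\frac{\operatorname{Cov}_{\nu_g}(z,u_x)}{f(x)}+O\big(r_J^\gamma\,\nu_g(|u_x|)\big).$$

Put $F=1_{E_i}(m_f-m_g)$. Neither $E_i$ nor $\nu_f,\nu_g$ depends on $e_J$. So on $I_J$,
$$\mathrm E_g[F\mid e_J=x]=\text{const}+\frac{(\mathcal K_{i,J}u)(x)}{f(x)}+\mathrm{err}(x).$$
By (6) and Minkowski's inequality, $\|\mathrm{err}\|_{L^2(I_J)}\le Cr_J^\gamma\sqrt\ell\,\|u\|$. Let $v_J=\mathrm E_g\big|\mathrm E_g[F\mid e_J]-\mathrm E_gF\big|^2$. Then, for some constant vector $c_J$,
$$\|\mathcal K_{i,J}u-c_Jf\|_{L^2(I_J)}\le C\sqrt{v_J}+Cr_J^\gamma\sqrt\ell\,\|u\|.\tag{7}$$

Each translate $I_J+\Lambda_Jz$ lies in $I$ and misses a volume $O(r_J)$. Since $\int_Iu=0$, we get $|\int_{I_J}\mathcal K_{i,J}u|\le Cr_J^{1/2}\|u\|$. Also $\int_{I_J}f\ge c$ for large $J$. Integrating the function in (7) shows that $|c_J|$ obeys the same bound as (7). Thus (7) holds with $c_J=0$.

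Finally, the centered variables $\mathrm E_g[F\mid e_J]$ are projections of $F$ onto orthogonal subspaces, by independence. Hence $\sum_Jv_J\le\Delta^2$. Square (7) and sum over $J$. ∎

The following stability inequality is the key step. Its proof uses smooth perturbations of the Haar system, an idea found in [16].

**Lemma 7.** Let $K_5$ be a large constant and $n_0=\lceil K_5\log\ell\rceil$. For all large $\ell$ and all $f,g\in\mathcal F$,
$$\|f-g\|^2\le C\Big(\mathrm E_g|m_f-m_g|^2+\|P_{n_0}(f-g)\|^2+e^{-c\ell}\Big).$$

*Proof.* **Step 1: approximate gradients.** The vector $(\mathcal K_{i,j+i}u)(x)$, $0\le i<q$, has the form $\int u(x+v)\,\kappa_j(dv)$. The vector measure $\kappa_j$ has total mass zero, total variation at most $C$ and support in $|v|\le Cr_j$. Its first moment matrix consists of the blocks $GS_i\Lambda_{j+i}^T$.

By Lemma 5, this matrix has a left inverse of norm at most $C/r_j$. Applying the inverse to $\kappa_j$ gives an $\mathbf R^d$-valued measure $\mu_j$ with
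$$\int\mu_j(dv)=0,\qquad\int\mu_j(dv)\,v^T=\mathrm{Id},\qquad\|\mu_j\|_{\rm TV}\le C/r_j.\tag{8}$$
Put $\nabla_ju(x)=\int u(x+v)\,\mu_j(dv)$ on $I_j'=\bigcap_{0\le i<q}I_{j+i}$. Lemma 6 gives
$$\sum_{j=J_0}^{\ell-q}r_j^2\|\nabla_ju\|_{L^2(I_j')}^2\le C\Delta^2+C\ell\rho^{2\gamma J_0}\|u\|^2.\tag{9}$$

**Step 2: test functions.** Let $\chi$ be one of the $2^d-1$ Haar functions on $I$. It is a product of factors $1$ and $\operatorname{sign}x_k$, at least one of them odd. Approximate each factor by a smooth function of the same parity, compactly supported in $(-\frac12,\frac12)$, bounded by $1$ and of variation at most $4$. Call the product $\chi'$. Integrating an odd factor gives $\chi'=-\operatorname{div}\varphi$, with $\varphi$ smooth and compactly supported in the interior of $I$.

The difference $w'=\chi-\chi'$ is bounded and has bounded variation, uniformly in the approximation. So
$$\|w'-P_mw'\|\le\min\big(\|w'\|,\,C2^{-m/2}\big).$$
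Put $\eta=1/200$. Fix the approximation so that this is at most $\eta2^{-m/4}$ for all $m\ge0$.

Let $\tau>0$ be a small constant, and let $a=2^{-n}$. By (2), there is $j=j(n)$ with $c\tau a\le r_j\le\tau a$. By (8) and Taylor's formula,
$$\psi(x):=a\int\varphi(x-v/a)\cdot\mu_j(dv)=\chi'(x)+O(\tau)\quad\text{in }C^1.$$
For small $\tau$, the function $w=\chi-\psi$ is supported in $I$, has mean zero, and satisfies $\|w-P_mw\|\le2\eta2^{-m/4}$.

**Step 3: summation over scales.** For a dyadic cube $\Omega$ of side $a$, let a subscript $\Omega$ denote the $L^2$-normalized copy of a function on $\Omega$. For small $\tau$, the support of $\varphi_\Omega$ lies in $I'_j$. Put $u_n=P_{n+1}u-P_nu$. Since $w_\Omega$ has mean zero,
$$\langle u,\chi_\Omega\rangle=a\langle\nabla_ju,\varphi_\Omega\rangle+\sum_{m\ge0}\langle u_{n+m},\,w_\Omega-P_{n+m}w_\Omega\rangle.$$
Take the Euclidean norm over $\Omega$ and over the at most $15$ functions $\chi$. This gives
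$$\|u_n\|\le Cr_j\|\nabla_ju\|_{L^2(I_j')}+8\eta\sum_{m\ge0}2^{-m/4}\|u_{n+m}\|.\tag{10}$$

By (2), $cn\le j(n)\le Cn$ for large $n$, and each $j$ serves boundedly many $n$. With $J_0=\lfloor cn_0\rfloor$ and a suitable $n_1=\lfloor c\ell\rfloor$, we therefore have $J_0\le j(n)\le\ell-q$ for $n_0\le n<n_1$.

Take the Euclidean norm of (10) over these $n$. Use (9), the bound $\sum_m2^{-m/4}<7$, and $\|u-P_{n_1}u\|\le C2^{-\gamma n_1}$. We obtain
$$\|u\|\le\|P_{n_0}u\|+C\Delta+\big(56\eta+C\sqrt\ell\,\rho^{\gamma J_0}\big)\|u\|+Ce^{-c\ell}.$$
For large $K_5$ and $\ell$, the bracket is below $\frac12$, and the claim follows. ∎

### 4.3 Risk Bound of Algorithm 2

**Lemma 8.** For large $K_3$, we have $\mathrm E\big|Y_t-\mathrm E[y_t\mid y_s,\ s<t]\big|^2\le\mathcal E_t+Ce^{-t}$.

*Proof.* By stability, $x_{1:t}-x'_{1:t}$ has norm at most $Ce^{-cK_3t}$. It depends only on the noise up to time $0$. Given that noise, $x_{1:t}$ is a unit triangular affine function of $\epsilon_{1:t}$, whose linear part has inverse of norm at most $C^t$. So passing from $x$ to $x'$ amounts to shifting $\epsilon_{1:t}$ by at most $C^te^{-cK_3t}$.

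We have $\|f(\cdot+v)-f\|_{L^1}\le C|v|^\gamma$. For large $K_3$, the laws of $x_{1:t}$ and $x'_{1:t}$ are therefore within $Ce^{-t}$ in total variation. All losses are bounded, so
$$\mathrm E|y_t-Y_t|^2=\mathrm E|x'_t-\tilde x_t(x'_{1:t-1})|^2\le\mathrm E|x_t-\tilde x_t|^2+Ce^{-t}.$$
The variable $Y_t$ is a function of the past of $y$. Subtracting the optimal loss from both sides gives the claim. ∎

**Theorem 2.** Fix any non-invertible model satisfying Assumption 1 and any forecaster, which may depend on the coefficients. For every $f\in\mathcal F$ and all $n\ge C$, the output of Algorithm 2 satisfies
$$\mathrm E\|\hat f_n-f\|^2\le C\,\mathcal E_{\lfloor n/K\rfloor}+\frac{C(\log n)^C}{n}.$$
In particular, $D_T\le CR_T+C(\log T)^C$ for every $f\in\mathcal F$.

*Proof.* Choose $K_5$ as in Lemma 7, and large enough that $2^{-\gamma n_0}\le1/\ell$. Choose $K_4$ so that the terms $e^{-c\ell}$ in Lemmas 4 and 7 are at most $1/t$. The histogram satisfies $\mathrm E\|\hat p-P_{n_0}f\|^2\le2^{dn_0}/n$. Lemmas 4 and 8 then give
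$$\mathrm E\Psi(f)\le2\mathcal E_t+C(\log n)^C/n.\tag{11}$$

We claim that every $g\in\mathcal F$ satisfies
$$\|f-g\|^2\le C\big(\Psi(f)+\Psi(g)+1/t\big).\tag{12}$$
This is immediate if $\Psi(f)+\Psi(g)>1$. Otherwise the histogram term gives
$$\|P_{n_0}(f-g)\|_\infty\le2^{dn_0/2}\|P_{n_0}(f-g)\|\le\sqrt2/\ell.$$
By Hölder continuity, $\|f-g\|_\infty\le C/\ell$, and so $g^{\otimes\ell}\le Cf^{\otimes\ell}$. The triangle inequality through $\hat Y$ now gives
$$\mathrm E_g|m_f-m_g|^2\le C(\Psi(f)+\Psi(g)),$$
and Lemma 7 proves (12).

Take $g=\hat f_n$, for which $\Psi(g)\le\Psi(f)+1/t$, and apply (11). When we sum over $n<T$, each $\mathcal E_t$ occurs at most $K$ times. ∎

*Remark 3.* Theorem 2 fails for general matrix coefficients. Take $q=1$ and $\beta_1=\operatorname{diag}(2,0)$ on $\mathbf R^2$, with independent noise coordinates. The best forecast does not depend on the density of the second coordinate. Identity (3) rules this out for real, complex and quaternion coefficients.

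### 4.4 Minimax Regret

For a nonempty class $\mathcal S\subseteq\mathcal F$, let $D_T(\mathcal S)$ be the minimax value of $D_T$. Let $R_T^{\rm known}(\mathcal S)$ be the minimax regret for one fixed, known, non-invertible model. Let $R_T^{\rm all}(\mathcal S)$ be the minimax regret when the coefficients also range over Assumption 1.

**Theorem 3.** For every such class,
$$c\,D_T(\mathcal S)-C(\log T)^C\le R_T^{\rm known}(\mathcal S)\le R_T^{\rm all}(\mathcal S)\le C\,D_T(\mathcal S)+C\log T.$$
If the $L^2$ metric entropy of $\mathcal S$ is of order $\varepsilon^{-a}$ with $a>0$, then both minimax regrets are $\Theta(T^{a/(a+2)})$.

*Proof.* The inequalities follow from Theorems 1 and 2. For densities uniformly bounded above and below, entropy of order $\varepsilon^{-a}$ gives minimax squared $L^2$ risk of order $n^{-2/(a+2)}$ [19]. Summing over $n$ bounds $D_T(\mathcal S)$ above. Conversely, the average of $\hat f_0,\dots,\hat f_{T-1}$ has risk at most $D_T/T$, which gives the matching lower bound. ∎

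## 5 Examples

*Example 1 (smooth noise).* Consider the zero-mean densities in a small Hölder ball of smoothness $s>0$ around the uniform density. Their entropy is of order $\varepsilon^{-d/s}$ [20], since finitely many linear constraints do not change the order. If the real coordinates of the noise are independent, the order is $\varepsilon^{-1/s}$. Theorems 1 and 3 give the following minimax regrets.

| Noise | Invertible model | Any non-invertible model |
|---|---|---|
| Real | $O(\log T)$ | $\Theta(T^{1/(2s+1)})$ |
| Complex | $O(\log T)$ | $\Theta(T^{1/(s+1)})$ |
| Quaternion | $O(\log T)$ | $\Theta(T^{2/(s+2)})$ |
| Quaternion, independent coordinates | $O(\log T)$ | $\Theta(T^{1/(2s+1)})$ |

Letting $s\to0$ shows that, for every non-invertible model, the minimax regret over all zero-mean densities on $I$ with values in $[\frac12,\frac32]$ is $T^{1-o(1)}$.

*Example 2 (the model of Pu and Li).* The simulations in [1] are stated for
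$$\beta_1=0.9-0.2i+0.1j+0.3k,\qquad\beta_2=-0.5+0.5i-0.2k,$$
with a stable autoregressive part. The characteristic polynomial of $\Phi$ is the square of
$$\lambda^4+1.8\lambda^3-0.05\lambda^2-1.22\lambda+0.54.$$
By Newton's identities, the fifth powers of the four roots sum to $4.55\ldots>4$. The model as printed is therefore non-invertible. Numerically, $M^{1/2}\approx2.12$.

The proof of Lemma 2 applies to Gaussian noise as well. With the Gaussian maximum entropy bound, it shows that every causal predictor of the stationary process has mean squared error at least
$$\frac{2}{\pi e}\,e^{h(f)/2}M^{1/2}.$$
This exceeds $0.76$ for the Gaussian noise of [1] and $0.49$ for its uniform noise. The optima stated there, $0.36$ and $0.33$, are thus unattainable with these coefficients. On a small $s$-smooth ball around that uniform noise, the minimax regret against the attainable optimum is $\Theta(T^{2/(s+2)})$.

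## 6 Conclusion

An invertible ARMA model can be predicted optimally without learning the shape of its noise density. For a non-invertible real, complex or quaternion model, learning the best point forecast costs as much as learning the entire density, up to constant factors and polylogarithmic terms. We proved this for positive Hölder densities on a cube. Unbounded noise, the dependence of the lower bound on the distance to invertibility, and running time polynomial in $p$ and $q$ are not addressed here.

## References

1. X. Pu and C. Li, "Online learning algorithms for quaternion ARMA model," arXiv:1904.11830, 2019.
2. O. Anava, E. Hazan, S. Mannor and O. Shamir, "Online learning for time series prediction," *COLT*, 2013.
3. C. Liu, S. C. H. Hoi, P. Zhao and J. Sun, "Online ARIMA algorithms for time series prediction," *AAAI*, 2016.
4. P. Rashidinejad, J. Jiao and S. Russell, "SLIP: Learning to predict in unknown dynamical systems with long-term memory," arXiv:2010.05899, 2020.
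5. A. Marsden and E. Hazan, "The power of second order methods for sequence preconditioning," arXiv:2605.08390, 2026.
6. M. Kanter, "Lower bounds for nonlinear prediction error in moving average processes," *Ann. Probab.* 7, 1979.
7. L. A. Shepp, D. Slepian and A. D. Wyner, "On prediction of moving-average processes," *Bell Syst. Tech. J.* 59, 1980.
8. M. Rosenblatt, *Gaussian and Non-Gaussian Linear Time Series and Random Fields*, Springer, 2000.
9. F. J. Breidt and N.-J. Hsu, "Best mean square prediction for moving averages," *Statist. Sinica* 15, 2005.
10. C. Velasco and I. N. Lobato, "Frequency domain minimum distance inference for possibly noninvertible and noncausal ARMA models," *Ann. Statist.* 46, 2018.
11. G. Morvai, S. Yakowitz and P. Algoet, "Weakly convergent nonparametric forecasting of stationary time series," *IEEE Trans. Inf. Theory* 43, 1997.
12. N. Merhav and M. Feder, "Universal prediction," *IEEE Trans. Inf. Theory* 44, 1998.
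13. Y. Han, T. Jiang and Y. Wu, "Prediction from compression for models with infinite memory, with applications to hidden Markov and renewal processes," *COLT*, 2024.
14. D. Donoho, "On minimum entropy deconvolution," in *Applied Time Series Analysis II*, Academic Press, 1981.
15. B. Efron, "Tweedie's formula and selection bias," *J. Amer. Statist. Assoc.* 106, 2011.
16. N. K. Govil and R. A. Zalik, "Perturbations of the Haar wavelet," *Proc. Amer. Math. Soc.* 125, 1997.
17. N. Wiener and P. Masani, "The prediction theory of multivariate stochastic processes, I," *Acta Math.* 98, 1957.
18. N. Cesa-Bianchi and G. Lugosi, *Prediction, Learning, and Games*, Cambridge University Press, 2006.
19. Y. Yang and A. Barron, "Information-theoretic determination of minimax rates of convergence," *Ann. Statist.* 27, 1999.
20. A. N. Kolmogorov and V. M. Tikhomirov, "ε-entropy and ε-capacity of sets in function spaces," *Uspekhi Mat. Nauk* 14, 1959.
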